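# Convergence of Safeguarded Newton Methods to Constrained Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas globalized Newton's method for equality constrained problems by a descent test and a line search on a differentiable exact penalty function. For suitable parameters, a nondegenerate constrained maximum is only a saddle point of this function. We ask whether his methods therefore avoid such maxima from almost every starting point, and show that they do not. For the method based on Fletcher's function, suppose that the Hessian forms of the $m$ constraints have no common nontrivial zero at a nondegenerate Kuhn–Tucker point. Whatever the objective, the region of convergence of that point then has density $1-O(c^{-m/2})$ there, as the penalty parameter $c$ grows. For the method based on the function of Di Pillo and Grippo, and for every choice of the parameters, an open set is attracted by the maximum of a linear function on a sphere, and by each simple eigenvector of a quadratic form on a sphere. Nonlocal results are given for large $c$, under a convexity assumption on the constraints and a suitable scaling of the descent test.

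**Key Words.** Constrained minimization, Newton's method, differentiable exact penalty functions, saddle points, area-preserving maps.

## 1. Introduction

This paper is concerned with the problem

(ECP) minimize $f(x)$, subject to $h(x)=0$,

where $f:R^n\to R$ and $h:R^n\to R^m$ are three times continuously differentiable and $1\le m<n$. Let $L(x,\lambda)=f(x)+\lambda'h(x)$. A zero of $\nabla L$ is called a *K–T pair*, and it is *nondegenerate* if $\nabla^2L$ is invertible there. Unit steps along the Newton direction

$$d(x,\lambda)=-[\nabla^2L(x,\lambda)]^{-1}\nabla L(x,\lambda) \tag{1}$$

converge locally to any nondegenerate K–T pair, whether or not it is a minimum.

Bertsekas (Ref. 1) safeguarded this iteration by requiring descent of the function of Di Pillo and Grippo (Ref. 2),

$$P(x,\lambda)=L(x,\lambda)+(c/2)|h(x)|^2+(\alpha/2)|\nabla_xL(x,\lambda)|^2, \tag{2}$$

where $c>0$ and $\alpha>0$. We call the result the *primal-dual method*. He also considered a *primal method*, in which $\lambda$ is replaced by

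$$\tilde\lambda(x)=[\nabla h(x)'\nabla h(x)]^{-1}[h(x)-\nabla h(x)'\nabla f(x)] \tag{3}$$

and $P$ by a function of Fletcher's class (Ref. 3),

$$\tilde P(x)=L[x,\tilde\lambda(x)]+(c/2)|h(x)|^2. \tag{4}$$

A nondegenerate constrained maximum is not a local minimum of $\tilde P$, nor of $P$ when $\alpha$ is small. This is the reason given in Ref. 1 for preferring exact penalty functions to the residual $|\nabla L|^2$. It raises a question which appears not to have been examined: *do the safeguarded methods avoid constrained maxima from almost every starting point?*

For steepest descent with a small constant stepsize, a direction of negative curvature suffices for such a conclusion (Ref. 4). The pure Newton method is well known to be attracted by saddle points (Ref. 5). The methods of Ref. 1 lie between these cases. They take Newton steps, but a single iterate below the level of a maximum excludes convergence to it. The second-order guarantees known to us for exact penalty methods, such as those of Di Pillo, Lucidi, and Palagi (Ref. 6) and of Goyens, Eftekhari, and Boumal (Ref. 7), use explicit directions of negative curvature. Other methods control the inertia of the Newton matrix (Ref. 8). This is not available to matrix-free methods, which rely on a merit function instead (Ref. 9). The failures of line search Newton methods analyzed by Byrd, Marazzi, and Nocedal (Ref. 10) occur at singular points, whereas all the limits considered here are nondegenerate.

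We show that the answer is negative, for the following reason. When $c$ is large, the penalty function falls below its value at a maximum only in a thin cone around the tangent space. Curvature of the constraints causes a Newton step to end at a distance from the feasible set which is of the order of the squared step. This is the source of the Maratos effect (Ref. 11). But the entire new error is also of that order, so the iterates can remain outside the cone forever.

Section 2 defines the methods and introduces the map that governs the direction of the error. In Section 3, we determine the local density of the region of convergence of the primal method, for large $c$ and an arbitrary objective, under a curvature assumption on the constraints. It is the largest density that monotone descent permits. We also show that the assumption cannot be weakened. Section 4 treats the primal-dual method on the sphere, for all values of $c$ and $\alpha$. For a linear objective, which gives the equality form of the test problem of Ref. 1, the maximum attracts an open set, and this persists under perturbation of the problem. For a quadratic form, the error directions obey in the limit an area-preserving map, and its invariant curves give an open region of convergence for every simple eigenvector. In Section 5, we consider starting points near the feasible set but far from the limit.

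The study of a quadratically convergent iteration through the map induced on directions is familiar in complex dynamics (Ref. 12). So is, in numerical analysis, the interpretation of damped Newton steps as Euler steps (Ref. 13). We use both ideas. None of our results contradicts a proposition of Ref. 1.

Vectors are columns, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm or the associated matrix norm. The columns of $\nabla h$ are the constraint gradients. Surface measure on a unit sphere is normalized to have total mass one. The letter $C$ denotes constants whose value may change from line to line.

## 2. Safeguarded Methods and the Direction of the Error

**The Methods.** In the primal-dual method, $z=(x,\lambda)$, the direction $d(z)$ is (1), and $\Phi=P$. In the primal method, $z=x$, the direction $d(z)$ is the $x$-part of (1) at $(x,\tilde\lambda(x))$, and $\Phi=\tilde P$ [cf. Ref. 1, Eq. (88)]. In both cases, $d$ is continuously differentiable on its open domain, and its $x$-part satisfies

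$$\nabla h(x)'d_x(z)=-h(x). \tag{5}$$

Fix $\sigma\in(0,\frac12)$, $\beta\in(0,1)$, and $\gamma>0$. If $d=d(z)$ is defined and

$$-d'\nabla\Phi(z)\ge\gamma|\nabla\Phi(z)|^3, \tag{6}$$

the next iterate is $z+sd$, where $s$ is the first of $1,\beta,\beta^2,\ldots$ for which

$$\Phi(z)-\Phi(z+sd)\ge-\sigma s\,d'\nabla\Phi(z). \tag{7}$$

Otherwise, the same stepsize rule is applied to a scaled steepest-descent direction. Trial points at which $\Phi$ is undefined are rejected. This is the scheme (44)–(48) of Ref. 1.

We call $z$ *accepting* if (6) holds and (7) holds with $s=1$. A *Newton sequence* is one satisfying $z_{k+1}=z_k+d(z_k)$.

**The Error Map.** Let $(x^*,\lambda^*)$ be a nondegenerate K–T pair, and let $z^*$ be the corresponding value of $z$. Denote

$$H=\nabla_{xx}^2L(x^*,\lambda^*),\qquad N=\nabla h(x^*),$$

$$u=x-x^*,\qquad v=\lambda-\lambda^*,\qquad e=z-z^*.$$

The matrix $N$ has rank $m$. A superscript $+$ indicates the value of a quantity after a unit Newton step. For the primal-dual method, (1) gives

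$$\nabla^2L(z)e^+=\begin{bmatrix}\nabla^2_{xx}L(x,\lambda)u-\nabla_xL(x,\lambda^*)\\ \nabla h(x)'u-h(x)\end{bmatrix}. \tag{8}$$

Taylor expansion shows that, near $z^*$,

$$|e^+|\le C|u||e|,\qquad e^+=Q(e)+o(|e|^2), \tag{9}$$

where $Q$ is a homogeneous quadratic map whose $x$-part satisfies

$$N'Q_x(e)=\tfrac12h''[u],\qquad h''[u]=\big(u'\nabla^2h_i(x^*)u\big)_{i=1}^m. \tag{10}$$

Since $\tilde\lambda(x^*)=\lambda^*$, substituting $v=\tilde\lambda(x)-\lambda^*$ shows that (9) and (10) hold for the primal method as well.

In both cases, $\nabla\Phi(z^*)=0$. Let $G=\nabla^2\Phi(z^*)$. For the primal method,

$$G=G_0+cNN',\qquad G_0=H+N\nabla\tilde\lambda(x^*)'+\nabla\tilde\lambda(x^*)N', \tag{11}$$

while, for the primal-dual method,

$$e'Ge=u'Hu+2v'N'u+c|N'u|^2+\alpha|Hu+Nv|^2. \tag{12}$$

**Lemma 2.1.** Let $\delta>0$. The following hold for all $z\ne z^*$ sufficiently close to $z^*$.

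(a) If $e'Ge\ge\delta|e|^2$, then $z$ is accepting.

(b) If $e'Ge\le-\delta|e|^2$, then the method started at $z$ does not converge to $z^*$.

**Proof.** By (9), $d=-e+O(|e|^2)$. Hence,

$$-d'\nabla\Phi(z)=e'Ge+o(|e|^2),\qquad \Phi(z)-\Phi(z+d)=\tfrac12e'Ge+o(|e|^2).$$

Since $|\nabla\Phi(z)|^3=O(|e|^3)$ and $\sigma<\frac12$, we obtain (a). In case (b), we have $\Phi(z)<\Phi(z^*)$, and the method never increases $\Phi$. □

We say that a unit vector $w$ is *captured* if, for all unit vectors $\hat w$ in some neighborhood of $w$ and all $r$ in some interval $(0,\bar r)$, the method started at $z^*+r\hat w$ takes only unit Newton steps and converges to $z^*$. If some direction is captured, the region of convergence of $z^*$ contains a nonempty open set. The *density* of this region is the limit, as $r\to0$, of the fraction it occupies of the ball of radius $r$ about $z^*$. The lower limit of this fraction is at least the measure of the set of captured directions.

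Denote

$$\Sigma^+=\{w\mid |w|=1,\ w'Gw>0\},\qquad R(w)=Q(w)/|Q(w)|,$$

where $R$ is defined at unit vectors with $Q(w)\ne0$. Interiors in the next lemma are relative to the unit sphere.

**Lemma 2.2.** Let $T\subset\Sigma^+$ be a compact set on which $R$ is defined, with $R(T)\subset\operatorname{int}T$. If $w,R(w),\ldots,R^j(w)$ are defined and belong to $\Sigma^+$, and $R^j(w)\in\operatorname{int}T$, then $w$ is captured.

**Proof.** Set $V_i=T$ for $i\ge j$. Working backward, choose compact neighborhoods $V_i\subset\Sigma^+$ of $R^i(w)$, $i<j$, on which $R$ is defined and such that $R(V_i)\subset\operatorname{int}V_{i+1}$. Only finitely many different sets are involved. By (9), there is therefore an $\bar r>0$ such that $0<|e|<\bar r$ and $e/|e|\in V_i$ imply

$$0<|e^+|\le|e|/2,\qquad e^+/|e^+|\in V_{i+1}.$$

By Lemma 2.1(a), all these points are accepting if $\bar r$ is small enough. □

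The following example shows that the safeguard can be effective.

**Example 2.1.** Let $f(x)=-x_1^2/2+x_1^3/3$ and $h(x)=x_2$, and apply the primal-dual method with $\alpha<1$. The origin is a local maximum. A unit Newton step leads to

$$x_1^+=x_1^2/(2x_1-1),\qquad x_2^+=0,\qquad\lambda^+=0,$$

where $P<0$ whenever $x_1$ is small and nonzero. Thus, no direction is captured. If the cubic term is deleted, the step lands exactly on the maximum. Convergence of that trivial kind says nothing about nearby problems.

## 3. The Primal Method near a K–T Pair

Throughout this section, we consider the primal method and a nondegenerate K–T pair $(x^*,\lambda^*)$. The relevant hypothesis involves only the constraints.

**Assumption C.** We have $h''[u]\ne0$ for all $u\ne0$.

This holds whenever some linear combination of the constraints has a positive definite Hessian. Examples are ellipsoids, products of spheres, orthonormality constraints, and any system of constraints containing one of these.

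**Proposition 3.1.** Under Assumption C, there exists $\bar c$, independent of $\sigma,\beta,\gamma$, such that the following hold for $c\ge\bar c$.

(a) All but finitely many points of every Newton sequence converging to $x^*$ are accepting.

(b) Every direction in $\Sigma^+$ is captured.

(c) The density of the region of convergence of $x^*$ exists and equals the measure of $\Sigma^+$. It is $1-O(c^{-m/2})$ as $c\to\infty$.

**Proof.** By (10) and Assumption C, $R$ is defined on the whole unit sphere and $N'R$ never vanishes. Let $2\delta>0$ be the minimum of $|N'R|$, and define

$$T=\{w\mid |w|=1,\ |N'w|\ge\delta\}.$$

Then $R$ maps the sphere into $\operatorname{int}T$. Choose $\bar c>|G_0|/\delta^2$. By (11), $T\subset\Sigma^+$ for $c\ge\bar c$.

By (9), $e^+/|e^+|\in T$ for all sufficiently small $e\ne0$, so (a) follows from Lemma 2.1(a). Part (b) is Lemma 2.2 with $j=1$. Since $G\neq0$, the directions with $w'Gw=0$ have measure zero. Hence, (b) and Lemma 2.1(b) give the first assertion of (c). Finally, a direction outside $\Sigma^+$ satisfies $|N'w|^2\le|G_0|/c$. Since $N$ has rank $m$, these directions have measure $O(c^{-m/2})$. □

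No sign condition on $H$ has been used. Up to a set of density zero, the only starting points that the safeguard turns away from a maximum are those at which $\tilde P$ is already below its value at the maximum. Increasing $c$, as one does to make the penalty function exact, makes these points rarer.

Assumption C is exactly what is needed for (b) to hold for all objectives.

**Proposition 3.2.** Suppose that Assumption C fails, and that $N'y=0$ and $y'Hy<0$ for some $y$. Then one can add to $f$ a cubic form in $x-x^*$ so that, for every sufficiently large $c$, some direction in $\Sigma^+$ is not captured.

**Proof.** Let $|w|=1$ and $h''[w]=0$. The cubic form

$$F(u)=(y'Hu)(w'u)^2-\tfrac23(y'Hw)(w'u)^3$$

satisfies $\nabla F(w)=Hy$. Add $MF(x-x^*)$ to $f$, where $M$ is a scalar. This leaves the K–T pair, $H$, $\nabla\tilde\lambda(x^*)$, and $G$ unchanged, and adds $M\nabla F(u)$ to the first block on the right of (8). Since $\nabla^2L(x^*,\lambda^*)$ maps $(y,0)$ to $(Hy,0)$, the new quadratic map $Q_M$ satisfies $Q_M(w)=Q(w)+My$.

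Choose $b$ with $(N'w)'N'b\ge0$ and $|N'b|^2>|G_0|$, and set $w_c=w+b/\sqrt c$. By (11), $w_c'Gw_c>0$ for large $c$. By (10), $c|N'Q_M(w_c)|^2\le C$ for $c\ge1$, with $C$ independent of $M$. Hence,

$$\limsup_{c\to\infty}Q_M(w_c)'GQ_M(w_c)\le[Q(w)+My]'G_0[Q(w)+My]+C.$$

Since $y'G_0y=y'Hy<0$, we can fix $M$ so that the right side is negative. For large $c$ and small $r$, a unit Newton step from $x^*+rw_c$ then leads to a point covered by Lemma 2.1(b). □

## 4. The Primal-Dual Method on the Sphere

The proof of Proposition 3.1 does not apply to the primal-dual method, because the multiplier error may be much larger than the error in $x$. One must follow the entire orbit of the error direction. We do this for

$$h(x)=(|x|^2-1)/2$$

and $f$ linear or quadratic. Let $x^*=a$, $|a|=1$, and write

$$u=pa+t,\qquad a't=0,\qquad q=|u|^2/2=(p^2+|t|^2)/2.$$

Equation (8) becomes

$$(H+vI)u^++v^+(a+u)=vu,\qquad (a+u)'u^+=q. \tag{13}$$

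The second equation and (9) yield

$$p^+=q[1+O(|e|)], \tag{14}$$

and (12) yields

$$e'Ge\ge u'Hu+2pv+cp^2. \tag{15}$$

**Linear Objective.** Let $f(x)=a'x$. The global maximum corresponds to $z^*=(a,-1)$, where $H=-I$. By (12), $G$ has a negative eigenvalue if $\alpha<1$. The Hessian of $P$ at the global minimum $(-a,1)$ is positive definite if and only if $\alpha(c-1)>1$. The next proposition covers, in particular, all parameters with these two properties.

**Proposition 4.1.** Let $f(x)=a'x$ and $z^*=(a,-1)$.

(a) For all $c>0$ and $\alpha>0$, the set of captured directions is nonempty. Its measure tends to one as $c\to\infty$, uniformly in $\alpha$.

(b) Fix $c>0$ and $\alpha>0$. Every problem whose data are sufficiently close to $(f,h)$ in the $C^3$ norm on a ball about $a$ has a nondegenerate local maximum with a nonempty set of captured directions.

(c) If $\alpha(c+1)>1$, all but finitely many points of every Newton sequence converging to $z^*$ are accepting.

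The proof rests on the following lemma.

**Lemma 4.1.** Let $\epsilon_k\ge0$ be summable, and let $\theta_k>0$, $\rho_k$, $\zeta_k$ be real sequences such that

$$\theta_{k+1}=|\zeta_k|\theta_k,\qquad \rho_{k+1}=(1+\zeta_k)[1+O(\epsilon_k)],$$

$$\zeta_k=\frac{2\rho_k+O(\epsilon_k)}{1+\theta_k^2}[1+O(\epsilon_k)].$$

Then $(\theta_k,\rho_k)\to(\sqrt3,2)$.

**Proof.** Suppose that $\rho_k<-1/4$ for all large $k$. Then eventually $\zeta_k<-6/5$, so $\theta_k\to\infty$. It follows that $|\rho_{k+1}|\le2|\zeta_k|=o(|\rho_k|)$, so $\rho_k\to0$, a contradiction. Thus, $\rho_k\ge-1/4$ infinitely often. For large $k$, this inequality implies $\zeta_k\ge-3/5$ and $\rho_{k+1}\ge1/3$. Hence, $\rho_k\ge1/3$ and $\zeta_k=\theta_{k+1}/\theta_k$ for all large $k$. With $y_k=\sqrt3/\theta_k$, we obtain

$$y_{k+1}=F(y_k,y_{k-1})[1+O(\epsilon_k+\epsilon_{k-1})],\qquad F(y,\hat y)=\frac{y^2+3}{2(y+\hat y)}.$$

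We have $F(1,1)=1$. For every $b>1$, $F$ maps $[1/b,b]^2$ into $(1/b,b)$. Indeed, on this square,

$$b(y^2+3)-2(y+\hat y)\ge b(y^2+1)-2y>0,$$

$$2b(y+\hat y)-(y^2+3)\ge2by-y^2-1>0.$$

The last inequality holds because $2by-y^2-1$ is concave in $y$ and positive at $y=b$ and $y=1/b$.

Consequently, $V_k=\max\{|\log y_k|,|\log y_{k-1}|\}$ satisfies $V_{k+1}\le V_k+O(\epsilon_k+\epsilon_{k-1})$ and has a finite limit $V$. If $V>0$, the inclusion above with $b=\exp V$ gives $\limsup|\log y_k|<V$ by compactness, which is impossible. Hence, $y_k\to1$, $\zeta_k\to1$, and $\rho_k\to2$. □

**Proof of Proposition 4.1.** The first equation of (13) reads

$$(1-v)t^+=(v^+-v)t,\qquad(1-v)p^+=v^++(v^+-v)p. \tag{16}$$

Together with (14), this shows that

$$Q(p,t,v)=(q,\,-vt,\,q+vp).$$

For $p\ne0$, define $\theta=|t|/|p|$ and $\rho=v/p$. Then $Q$ induces the map

$$(\theta,\rho)\mapsto(|\zeta|\theta,\,1+\zeta),\qquad\zeta=2\rho/(1+\theta^2), \tag{17}$$

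and (15) becomes

$$e'Ge\ge p^2(c-1-\theta^2+2\rho). \tag{18}$$

At $(\theta,\rho)=(\sqrt3,2)$, the right side is exactly $cp^2$.

(a) The point $(\sqrt3,2)$ is fixed under (17). In the coordinates $(\log\theta,\log\rho)$, the Jacobian there is

$$\begin{bmatrix}-1/2&1\\-3/4&1/2\end{bmatrix},$$

with eigenvalues $\pm i/\sqrt2$. The fixed point therefore has arbitrarily small compact neighborhoods that are mapped into their interiors. Let $T$ consist of the unit vectors with $p>0$ and with $(\theta,\rho)$ in such a neighborhood. If the neighborhood is small, (18) shows that $T$ satisfies the hypotheses of Lemma 2.2. Every direction in $\operatorname{int}T$ is then captured.

The $v$-component of each iterate $Q^j(w)$ is a polynomial in $w$ which is positive on $T$. Hence, for almost every unit vector $w=(p,t,v)$, none of these components vanishes, and $p\neq0$, $t\ne0$. For such $w$, all $R^j(w)$ are defined and have $\theta>0$, and they have $p>0$ for $j\ge1$. By Lemma 4.1 with $\epsilon_k=0$, the orbit enters $\operatorname{int}T$, and $(\theta,\rho)$ is bounded along it. By (18), the orbit lies in $\Sigma^+$ once $c$ exceeds a number depending only on $w$. For such $c$, Lemma 2.2 shows that $w$ is captured. This proves (a).

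(b) By the implicit function theorem, the perturbed problem has a nondegenerate K–T pair near $z^*$. Its matrix $H$ is negative definite, so the pair is a local maximum. The corresponding $G$ and $Q$ are close to the original ones. Hence, the same set $T$ satisfies the hypotheses of Lemma 2.2.

(c) If $u_k=0$ for some large $k$, then $e_{k+1}=0$ by (9), and there is nothing to prove. Otherwise, $p_k>0$ for all large $k$, by (14). If $t_k=0$ for some large $k$, the same holds afterward, by (16). On the subspace $t=0$,

$$e'Ge=(c+1)p^2+2p(v-p)+\alpha(v-p)^2,$$

which is positive definite because $\alpha(c+1)>1$. Lemma 2.1(a) then applies.

It remains to consider the case where $p_k>0$ and $t_k\ne0$ for all large $k$. Redefine

$$\zeta=\frac{(v-v^+)p}{(1-v)p^+}.$$

Equations (16) give exactly

$$\theta^+=|\zeta|\theta,\qquad\rho^+=(1-v)(1+\zeta),\qquad \zeta=\frac{p^2}{p^+}\cdot\frac{\rho-(1-v)p^+/p}{(1+p)(1-v)}.$$

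By (14) and (9),

$$\frac{p_k^2}{p_{k+1}}=\frac{2[1+O(|e_k|)]}{1+\theta_k^2},\qquad \frac{p_{k+1}}{p_k}=O\Big(\frac{|u_k|^2}{|u_{k-1}|^2}\Big)=O(|e_{k-1}|^2).$$

Thus, Lemma 4.1 applies with $\epsilon_k=|e_{k-1}|$. Since $|e|^2=p^2(1+\theta^2+\rho^2)$, inequality (18) yields $\liminf e_k'Ge_k/|e_k|^2\ge c/8$. Lemma 2.1(a) completes the proof. □

**Quadratic Objective.** Now let $f(x)=x'Ax/2$ with $A$ symmetric. The K–T pairs are $(a,-\nu)$, where $Aa=\nu a$ and $|a|=1$. Such a pair is nondegenerate exactly when $\nu$ is simple, and it is a local minimum only when $\nu$ is the least eigenvalue.

**Proposition 4.2.** Let $\nu$ be any simple eigenvalue of $A$, with unit eigenvector $a$. For all $c>0$ and $\alpha>0$, the set of captured directions at $z^*=(a,-\nu)$ is nonempty.

The role of (17) is played here by the map

$$S(\xi,\eta)=\big(\xi+\eta-\phi(\xi),\ \eta-\phi(\xi)\big),\qquad \phi(\xi)=\log\frac{1+\exp2\xi}{2}=\xi+\log\cosh\xi.$$

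This is an area-preserving analytic diffeomorphism of the plane, so it has no attracting fixed point. We use instead the following theorem of Birkhoff and Moser (Ref. 14, Sections 23 and 34).

*Let the origin be a fixed point of a real-analytic area-preserving map of the plane, with eigenvalues $\omega,\bar\omega$ such that $|\omega|=1$ and $\omega^j\ne1$ for $j=1,\ldots,4$. In a suitable real-analytic complex coordinate $Z$, the map is*

$$Z\mapsto\omega Z(1+i\tau|Z|^2)+O(|Z|^4), \tag{19}$$

*with $\tau$ real. If $\tau\ne0$, every neighborhood of the origin contains a neighborhood of the origin which is mapped onto itself.*

With $y=\exp(-\xi)$, the orbits of $S$ satisfy $y_{k+1}y_{k-1}=(1+y_k^2)/2$. The stability of recurrences of this type has been studied by means of the same theorem in Refs. 15 and 16. We include the short calculation for our case, and add the robustness property that we need. Let $\|\cdot\|$ be a norm in which the derivative of $S$ at the origin, whose eigenvalues are $\exp(\pm i\pi/3)$, is an isometry.

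**Lemma 4.2.** Let $B$ be a neighborhood of the origin and $\kappa\in(0,1)$. There exists $\epsilon>0$ such that every finite or infinite sequence satisfying

$$\|y_0\|\le\epsilon,\qquad\|y_{k+1}-S(y_k)\|\le\epsilon\kappa^k$$

remains in $B$.

**Proof.** The first coordinate function satisfies

$$\xi\circ S-\xi+\xi\circ S^{-1}=-\log\cosh\xi=-\xi^2/2+O(\xi^4). \tag{20}$$

Take $\omega=\exp(i\pi/3)$ in (19). After multiplying $Z$ by a nonzero constant, we have

$$\xi=Z+\bar Z+b_2Z^2+b_0Z\bar Z+\bar b_2\bar Z^2+O(|Z|^3).$$

Comparison of the coefficients of $Z^2$ and $Z\bar Z$ in (20) gives $b_2=1/4$ and $b_0=-1$. In the coefficient of $Z^2\bar Z$, the cubic term of $\xi$ drops out because $\omega-1+\bar\omega=0$. What remains is

$$i\tau(\omega-\bar\omega)=-(b_0+b_2)=3/4.$$

Hence, $\tau\ne0$.

Choose $\Lambda\in(1,1/\kappa)$. Choose $r>0$ so that the closed ball of radius $2r$ lies in $B$ and $S^{-1}$ has Lipschitz constant $\Lambda$ on it. Let $\Omega=S(\Omega)$ be a neighborhood of the origin inside the ball of radius $r$. Take $\epsilon$ so small that $\Omega$ contains the closed ball of radius $\epsilon+\epsilon\Lambda/(1-\Lambda\kappa)$. We claim that

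$$\|S^{-k}(y_k)\|\le\epsilon+\epsilon\Lambda\sum_{0\le j<k}(\Lambda\kappa)^j. \tag{21}$$

This is true for $k=0$. If it is true for $k$, the entire $S$-orbit of $y_k$ lies in $\Omega$. We then obtain successively, for $j=0,\ldots,k+1$,

$$\|S^{-j}(y_{k+1})-S^{1-j}(y_k)\|\le\Lambda^j\epsilon\kappa^k\le r,$$

since each of these inequalities places both points in the ball of radius $2r$. The case $j=k+1$ gives (21) for $k+1$. Thus, every $y_k$ lies in $\Omega$. □

**Proof of Proposition 4.2.** Here, $H=A-\nu I$ and $Ha=0$. The first equation of (13) gives

$$v^+=v(p-p^+)/(1+p),\qquad(H+vI)t^+=(v-v^+)t. \tag{22}$$

Let $g>0$ be the least modulus of an eigenvalue of $H$ on $a^\perp$. Write $t=\hat t+\check t$, where $\hat t$ is the orthogonal projection of $t$ on the span of the eigenvectors with eigenvalue $\pm g$. For $p>0$, $v>0$, and $\hat t\ne0$, define

$$\theta=|\hat t|/p,\qquad\rho=v/(gp),\qquad\chi=|\check t|/|\hat t|,\qquad y=(\log\theta,\log\rho).$$

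Let $B$ be a bounded neighborhood of $y=0$ on which $2\rho-\theta^2\ge3/4$. Let $W$ be the set of errors with $y\in B$, $0<p\le\epsilon_0$, and $\chi\le\epsilon_0$, where $\epsilon_0$ is small. On $W$, we have $|e|\le Cp$ and, by (15),

$$e'Ge\ge t'Ht+2pv\ge p^2\big[g(2\rho-\theta^2)-|H|\theta^2\chi^2\big]\ge gp^2/2.$$

By Lemma 2.1(a), all points with error in $W$ are accepting if $\epsilon_0$ is small enough.

On $W$, relations (14) and (22) yield

$$p^+=\tfrac12p^2(1+\theta^2)[1+O(p+\chi)],$$

$$v^+=vp[1+O(p)],\qquad|\hat t^+|=(v/g)|\hat t|[1+O(p)].$$

Therefore, up to factors $1+O(p+\chi)$,

$$\rho^+=\frac{2\rho}{1+\theta^2},\qquad\theta^+=\frac{2\rho\theta}{1+\theta^2}.$$

If $H$ has no eigenvalue of modulus greater than $g$, then $\chi=0$. Otherwise, let $g_1$ be the least such modulus; then (22) gives $\chi^+\le\chi(g+v)/(g_1-v)$. Hence, for small $\epsilon_0$, there are constants $C_0$ and $\kappa\in(0,1)$ such that, on $W$,

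$$0<p^+\le\kappa p,\qquad\chi^+\le\kappa\chi,\qquad\|y^+-S(y)\|\le C_0(p+\chi). \tag{23}$$

Take $\epsilon$ from Lemma 4.2, and consider an initial error with

$$\|y_0\|<\epsilon,\qquad p_0>0,\qquad\max\{p_0,\chi_0\}<\min\{\epsilon_0,\epsilon/(2C_0)\}.$$

By induction, (23) and Lemma 4.2 keep the errors of the Newton sequence in $W$, and they tend to zero. These initial errors form a nonempty open cone, truncated in $p$. Its directions are captured. □

The first assertion of Proposition 4.1(a) and Proposition 4.2 use the merit function only through $\nabla\Phi(z^*)=0$ and (15). They therefore hold for the other primal-dual penalty functions of Ref. 1, given there by Eqs. (5), (21), and (22).

The inequality constrained algorithm (64)–(68) of Ref. 1 has an additional defense, since it drops an active constraint whose multiplier is negative (for small $\alpha$). This is how it leaves the maximum in the experiments reported there. The defense is not available when the multiplier is positive. For the minimization of $x'Ax/2$ subject to $h(x)\le0$, that algorithm coincides with the equality constrained one near $(a,-\nu)$ whenever $\nu<0$. By Proposition 4.2, every such pair with $\nu$ simple attracts an open set.

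## 5. Remote Starting Points

We return to the general problem and show that the phenomenon is not confined to small neighborhoods. We strengthen Assumption C as follows; the examples listed after it still qualify.

**Assumption C$^+$.** There exist a unit vector $b\in R^m$ and $\kappa>0$ such that $\ell(x)=b'h(x)$ satisfies $\nabla^2\ell(x)\ge\kappa I$ for all $x$.

The left side of (6) grows like $c$ and $|\nabla\Phi|^3$ like $c^3$. We accordingly take $0<\gamma\le c^{-2}$ in this section. The parameters $\alpha,\sigma,\beta$ are fixed.

**Proposition 5.1.** Let Assumption C$^+$ hold, and let $z^*$ correspond to a nondegenerate K–T pair. Let $\bar z$ satisfy $h(\bar x)=0$ and $\bar x\ne x^*$, and suppose that the solution of

$$\dot z=d(z),\qquad z(0)=\bar z \tag{24}$$

exists for all positive times and converges to $z^*$. Then $\bar z$ has a neighborhood $U$ such that the following hold for each starting point $z_0\in U$ with $\ell(x_0)>0$. The thresholds for $c$ may depend on $z_0$, and $\gamma\in(0,c^{-2}]$ is arbitrary.

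(a) In the case of the primal method, the iterates converge to $z^*$ for all sufficiently large $c$.

(b) In the case of the primal-dual method, given $\epsilon>0$, some iterate is within $\epsilon$ of $z^*$ for all sufficiently large $c$.

(c) In the case of the primal-dual method, with $f,h,z^*$ as in Proposition 4.1, the iterates converge to $z^*$ for all sufficiently large $c$.

**Proof.** Let $\psi=|h|^2/2$. Then $\Phi-c\psi$ is independent of $c$, and $d'\nabla\psi=-2\psi$ by (5). We first study line search on $\psi$, and then pass to finite $c$.

*Step 1: Confinement.* Call a step $z+sd(z)$, $0<s\le1$, *admissible* if it does not increase $|h|$. By (5) and Assumption C$^+$,

$$\ell(x+sd_x)\ge(1-s)\ell(x)+(\kappa/2)s^2|d_x|^2. \tag{25}$$

Since $|\ell|\le|h|$, an admissible step satisfies

$$s^2|d_x|^2\le4|h(x)|/\kappa. \tag{26}$$

The vector $d_x$ does not vanish along the solution of (24). Indeed, if $d_x(z)=0$, then $x$ belongs to a K–T pair, and $d_x$ vanishes at all points of its domain with the same $x$-part. By uniqueness of solutions, $x$ would then be constant along the trajectory, contrary to $\bar x\ne x^*$.

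Let $B$ be a closed ball about $z^*$ on which $d$ is defined and $|e^+|\le|e|/2$. A step of size $s$ in $B$ multiplies $|e|$ by at most $1-s/2$. Choose a time $t_1$ at which the trajectory is interior to $B$. Let $K_0$ be a compact neighborhood of the trajectory up to that time, on which $d$ is defined and $d_x\ne0$.

Consider any sequence of admissible steps from $z_0$. By (26), its stepsizes are $O(|h(x_0)|^{1/2})$ while it is in $K_0$. It is an Euler scheme for the differential equation in (24), so its error up to time $t_1$ is at most $C(|z_0-\bar z|+|h(x_0)|^{1/2})$. If $U$ is small enough, the sequence therefore stays in $K_0$ until it enters $B$, and it enters $B$ before the sum of its stepsizes exceeds $t_1$. Thus, it remains in $K=K_0\cup B$, and it converges to $z^*$ if $\sum s_k=\infty$. We also take $U$ so small that

$$|\nabla h(x)|^3|h(x_0)|<1,\qquad z\in K,\ z_0\in U. \tag{27}$$

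*Step 2: The Limiting Line Search.* By (5), there is $C_1>0$ such that

$$|h(x+sd_x)|\le(1-s)|h(x)|+C_1s^2|d_x|^2,\qquad z\in K,\ s\in[0,1].$$

Set $\delta=(1-2\sigma)/C_1$, and call a step *short* if $s|d_x|^2<\delta|h(x)|$. A short step satisfies $|h(x+sd_x)|<(1-2\sigma s)|h(x)|$. Hence, it is admissible and satisfies (7) strictly, with $\psi$ in place of $\Phi$.

Call $\{z_k\}$ a *limit sequence* if it starts at $z_0$, its steps are admissible with $s_k\in\{1,\beta,\beta^2,\ldots\}$, and for each $k$

$$s_k=1\quad\text{or}\quad s_k|d_x(z_k)|^2\ge\beta\delta|h(x_k)|. \tag{28}$$

We show that a limit sequence converges to $z^*$, and that eventually its steps are short and of unit size. Write $\ell_k=\ell(x_k)$. By (5) and (25), $\ell_k>0$ and $\ell_{k+1}\ge(1-s_k)\ell_k$ for all $k$.

Suppose that $s_k\le\beta$ for all large $k$. If $\sum s_k<\infty$, then $\ell_k$ is bounded away from zero, and so is $s_k$ by (28), which is absurd. Hence, $\sum s_k=\infty$ and $z_k\to z^*$. For large $k$, (9) gives

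$$|e_{k+1}|\le(1-s_k)|e_k|+Cs_k|e_k|^2\le(1-s_k)(1+s_k/4)|e_k|.$$

It follows that

$$\ell_{k+1}/|e_{k+1}|^2\ge\exp(s_k/2)\,\ell_k/|e_k|^2,$$

so $\ell_k/|e_k|^2\to\infty$. This contradicts (28), because $|d(z_k)|\le2|e_k|$.

Thus, $s_k=1$ infinitely often, and $z_k\to z^*$ by Step 1. If $s_k=1$ with $k$ large, then (9) and (25) give

$$\ell_{k+1}\ge(\kappa/8)|u_k|^2,\qquad|d(z_{k+1})|\le C|u_k||e_k|.$$

The next unit step is therefore short, and (28) forces $s_{k+1}=1$. Our claim follows by induction.

*Step 3: Finite $c$.* Suppose that one of the assertions fails for parameters $c_i\to\infty$ and $\gamma_i\le c_i^{-2}$. Assume that, along a subsequence, the iterates $z_0,\ldots,z_k$ do not depend on $i$ and form the beginning of a limit sequence. At $z_k$ we have $h\ne0$ and

$$-d'\nabla\Phi=c_i|h|^2+O(1),\qquad\gamma_i|\nabla\Phi|^3\le c_i|\nabla h|^3|h|^3+O(1).$$

By (27), test (6) is passed for large $i$. The first short trial step ends in $K$, by Step 1, and satisfies (7) for large $i$. Among the finitely many earlier trial steps, those which are not admissible are rejected for large $i$. The chosen stepsize is thus admissible, satisfies (28), and has finitely many possible values. We make it constant by passing to a further subsequence. A diagonal argument now gives a limit sequence $\{z_k\}$ such that, for each $k$, the first $k$ steps of the method coincide with those of $\{z_k\}$ for all large $i$ in a subsequence. By Step 2, (b) cannot fail.

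For (a) and (c), fix $\hat c\ge1$ for which Proposition 3.1(a), respectively Proposition 4.1(c), applies, and let $\hat\Phi$ be the corresponding merit function. The tail of $\{z_k\}$ is a Newton sequence. Hence, there is an index $\bar k$ after which $z_k$ is accepting for $\hat\Phi$ with $\gamma=4$. After increasing $\bar k$, the same is true for $\psi$, since the unit steps are short and $h(x_k)\to0$.

For $c\ge\hat c$, we have $\Phi=\hat\Phi+(c-\hat c)\psi$. Thus, for $k\ge\bar k$, (7) holds at $z_k$ with $s=1$, by addition. Moreover, for $\gamma\le c^{-2}$,

$$\gamma|\nabla\Phi|^3\le4|\nabla\hat\Phi|^3+4(c-\hat c)|\nabla\psi|^3\le-d'\nabla\Phi.$$

For large $i$ in the subsequence, the method therefore generates the entire sequence $\{z_k\}$ and converges to $z^*$. This is a contradiction. □

The $x$-part of the flow (24) is unchanged when $f$ and $\lambda$ are replaced by $-f$ and $-\lambda$. The hypothesis of Proposition 5.1 therefore makes no distinction between maxima and minima.

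**Example 5.1.** Apply the primal-dual method to the minimization of $a'x$ on the unit sphere. Let $|\bar x|=1$, $\bar x\ne\pm a$, and $\bar\lambda<0$. The vector

$$y(t)=[1-\exp(-t)]a-\exp(-t)\bar\lambda\bar x$$

does not vanish for $t\ge0$. Along the curve $z(t)=(y(t)/|y(t)|,-|y(t)|)$, the matrix $\nabla^2L$ is invertible and $\nabla L[z(t)]=\exp(-t)\nabla L(\bar z)$. This curve therefore solves (24), and it converges to $(a,-1)$.

By Proposition 5.1(c), every starting point near $(\bar x,\bar\lambda)$ with $|x_0|>1$ leads to the global maximum, for all sufficiently large $c$ and $\gamma\le c^{-2}$. In particular, with a negative initial multiplier, $x_0$ may be arbitrarily close to the global minimizer $-a$. The method then travels around the sphere to the global maximizer, decreasing the exact penalty function at every step.

Two questions remain open for the primal-dual method. We do not know whether the close approach in Proposition 5.1(b) can be improved to convergence for a general objective. Nor do we know whether the measure of the captured directions in Proposition 4.2 tends to one as $c\to\infty$.
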